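# On Goal Orderings in Invertible Planning Problems and their Exact Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Koehler and Hoffmann proved that *forced* and *reasonable* goal orderings are PSPACE-hard to decide in unrestricted STRIPS. This paper strengthens their result to a complete classification by the number of preconditions per action and the number of achievers per atom. It covers all problems, *invertible* problems, and *symmetric* problems, i.e., those meeting Koehler and Hoffmann's criterion based on inverse actions.

Both orderings are decidable in polynomial time if actions have at most one precondition, or if the problem is symmetric and atoms have at most one achiever. All remaining cases are PSPACE-complete, even when each action adds one atom and deletes one atom. In particular, hardness holds for solvable, invertible problems with two preconditions and a single achiever, which contain neither deadlocks nor alternative achievers. Finally, we give a family of invertible problems with two achievers per atom in which planning is polynomial for every reachable start state and every goal, while reasonable orderings remain PSPACE-complete.

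## 1. Introduction

A planner facing several goals can save much work if it knows which one to achieve first. Koehler and Hoffmann (2000) formalized this knowledge in two relations. A goal $B$ is *forced* before a goal $A$ if achieving $A$ first makes $B$ unreachable. It is *reasonably* ordered before $A$ if $B$ cannot then be reached without destroying $A$. Their Theorems 1 and 2 state that both relations are PSPACE-hard, which motivates their polynomial approximations.

These theorems are proved by embedding an arbitrary planning problem behind an irreversible action. The ordering holds exactly when the embedded problem has no solution. The problems for which orderings are computed look very different. They are solvable, their actions are small, and, as Koehler and Hoffmann observe, most benchmarks have inverse actions. Moreover, approximations lose information when they intersect the conditions or effects of the different achievers of an atom. One may therefore hope for exact orderings in invertible problems with few achievers, or at least in problems where planning itself is easy.

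We determine how far this hope is justified.

1. Both orderings are PSPACE-complete in solvable, invertible problems with two preconditions per action and one achiever per atom.
2. In symmetric problems, both are PSPACE-complete with two preconditions and two achievers. With one achiever they can be computed exactly in polynomial time, however large the actions are.
3. Reasonable orderings are PSPACE-complete in a family of invertible problems, with two preconditions and two achievers, where any two reachable states are connected by an easily found plan of linear length.

The main obstacle arises in the first result. With a single achiever, a disjunction cannot be expressed by alternative actions. In an invertible problem, a wrong guess cannot be punished by a deadlock either. Our reduction lets every test succeed eventually, and stores the result of a computation in whether the tests succeeded *on time*.

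Section 2 defines the restrictions and states the classification. Section 3 proves the hardness results, and Section 4 develops the polynomial methods. Section 5 relates the results to earlier work, and Section 6 names some remaining questions.

## 2. Ordering Relations in Restricted Planning Problems

**Definition 1 (Planning Problem)** *A state is a set of ground atoms. An action $o$ consists of atom sets $pre(o)$, $add(o)$, $del(o)$ with $add(o)\cap del(o)=\emptyset$. It is applicable in $s$ if $pre(o)\subseteq s$, and then yields $(s\cup add(o))\setminus del(o)$. It is an* achiever *of each atom in $add(o)$. A planning problem $(\mathcal O,\mathcal I,\mathcal G)$ consists of a set of actions, an initial state, and a set of goal atoms.*

A *run* is a sequence of successively applicable actions. A state is *reachable* if a run from $\mathcal I$ ends in it. It is convenient to describe the two orderings through the runs that refute them.

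**Definition 2 (Goal Orderings)** *Let $A,B\in\mathcal G$. A* witness *is a run $\pi\,o\,\pi'$ from $\mathcal I$ such that $o$ adds $A$, the atom $B$ is false directly after $o$, and $B$ is true at the end. The witness is* protecting *if no action of $\pi'$ deletes $A$.*

*We write $B\le_f A$ if there is no witness, and $B\le_r A$ if there is no protecting witness. An ordering is* trivial *if no run from $\mathcal I$ ends with an action adding $A$ and leaves $B$ false.*

These are Definitions 7 to 9 of Koehler and Hoffmann, where, as in their proofs, the action achieving $A$ must be applicable. F_ORDER and R_ORDER denote the problems of deciding $B\le_f A$ and $B\le_r A$.

**Definition 3 (Invertible and Symmetric Problems)** *A problem is* invertible *if $\mathcal I$ can be reached from every reachable state. It is* symmetric *if every action $o$ satisfies:*

- *(S1) $del(o)\subseteq pre(o)$;*
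- *(S2) $add(o)\cap s=\emptyset$ for each reachable state $s$ in which $o$ is applicable;*
- *(S3) there is an inverse action $\bar o$ with $add(\bar o)=del(o)$, $del(\bar o)=add(o)$, and $pre(\bar o)\subseteq(pre(o)\cup add(o))\setminus del(o)$.*

Conditions (S1) to (S3) are the hypotheses of Koehler and Hoffmann's Theorem 7. They ensure that $\bar o$ undoes $o$ in every reachable state, so symmetric problems are invertible. We treat membership in either class as a promise on the input.

Call an action *elementary* if it has at most two preconditions, adds exactly one atom, and deletes exactly one atom, which is among its preconditions.

**Theorem 1** *Let $p,k\in\{1,2,\dots,\infty\}$. Restrict the input to problems with at most $p$ preconditions per action and at most $k$ achievers per atom. Then both* F_ORDER *and* R_ORDER *have the following complexity.*

| | $p=1$ | $p\ge2,\ k=1$ | $p\ge 2,\ k\ge2$ |
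|---|---|---|---|
| all problems | in P | PSPACE-complete | PSPACE-complete |
| invertible problems | in P | PSPACE-complete | PSPACE-complete |
| symmetric problems | in P | in P | PSPACE-complete |

*All hardness results hold with elementary actions.*

**Proof:** A witness, protecting or not, can be guessed action by action in polynomial space. Since NPSPACE = PSPACE is closed under complement, both problems are in PSPACE. Hardness follows from Theorems 2 and 3 below, and the polynomial cases from Theorems 5 and 6. ∎

## 3. The Hardness of Goal Orderings

### 3.1 Common Ingredients

All reductions start from a standard form of space-bounded computation. We write $\mathbf 0$ for the all-zero string.

**Lemma 1** *Let* ORBIT *denote the following problem:*

*Given a map $F:\{0,1\}^n\to\{0,1\}^n$, each output bit of which is specified by a table over at most $c$ input bits, and a string $\tau$ with $F(\tau)=\tau$, is $F^t(\mathbf 0)=\tau$ for some $t\ge0$?*

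*For a suitable constant $c$,* ORBIT *is PSPACE-hard.*

**Proof:** Fix a deterministic one-tape machine for a PSPACE-complete language. Before accepting, let it erase its polynomially long tape and move to the first cell. Afterwards, let it remain unchanged. Encode each cell, together with the machine state if the head is there, by constantly many bits. The next content of a cell depends only on this cell and its neighbors. This defines $F$, with arbitrary values on meaningless codes, and $\tau$ is the accepting configuration. Complementing the appropriate bit positions turns the start configuration into $\mathbf 0$. ∎

The equation $Y=F(X)$ is a conjunction of $O(n)$ clauses of at most $c+1$ literals, one clause for each table row.

We describe planning problems by variables with finitely many values. There is an atom $v{=}d$ for each variable $v$ and value $d$, and $\mathcal I$ contains one atom of each variable. The notation

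$$v:\ d\to d'\ \text{ if }\ \ell$$

stands for the elementary action with preconditions $v{=}d$ and $\ell$ that adds $v{=}d'$ and deletes $v{=}d$. The *guard* $\ell$ is an atom of another variable and may be absent. Writing $\leftrightarrow$ includes the inverse action with the same guard. Every reachable state gives each variable exactly one value.

A *track* from $d$ to $d'$ with guard list $\ell_1,\dots,\ell_r$ consists of $r$ consecutive steps through new intermediate values, the $j$-th step being guarded by $\ell_j$. A *two-way track* also contains the inverse steps. A *register* is a tuple of $n$ binary variables. A literal over a register is an atom, so clauses are disjunctions of atoms.

### 3.2 Invertible Problems with One Achiever per Atom

**Theorem 2** F_ORDER *and* R_ORDER *are PSPACE-hard on solvable, invertible problems with elementary actions in which every atom is added by exactly one action and deleted by exactly one action. For* R_ORDER*, this remains true if trivial orderings are excluded.*

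In the construction, the values of each variable form a directed cycle with one action per step. This gives the required restriction on atoms.

We first need a test for a clause $\ell_1\vee\dots\vee\ell_m$ with $m\ge2$. Its *gadget* has binary flags $f_j$ and ternary probes $u_j$, with indices taken modulo $m$:

$$f_j:\ 0\to1\ \text{ if }\ \ell_j,\qquad f_j:\ 1\to0,$$

$$u_j:\ 0\to1\ \text{ if }\ f_j{=}0,\qquad u_j:\ 1\to2\ \text{ if }\ f_{j+1}{=}1,\qquad u_j:\ 2\to0 .$$

The *test* of the clause is the guard list $u_1{=}0,\dots,u_m{=}0,u_1{=}2,\dots,u_m{=}2$. The gadget is *fresh* if all flags are 1 and all probes are 0.

**Lemma 2** *A track cannot pass the test during a period in which all $\ell_j$ are false. If the gadget is fresh and some $\ell_j$ is true, the track can pass the test with the help of gadget actions alone.*

**Proof:** While the test is passed, each probe $u_j$ moves from 0 to 2. It therefore finds $f_j{=}0$ at some time $r_j$, and $f_{j+1}{=}1$ at a later time $r'_j$. If all $\ell_j$ are false, no flag rises, so $r'_j<r_{j+1}$. This gives the contradiction $r_1<r_2<\dots<r_m<r_1$.

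Now let the gadget be fresh and $\ell_j$ true. Pass the first $m$ guards. Lower $f_j$, advance $u_j$ twice, and raise $f_j$ again. Then, for $i=j+1,\dots,j+m-1$, lower $f_i$ and advance $u_i$ twice. In each case $f_{i+1}$ is 1, being either untouched or equal to $f_j$. All probes are now 2. ∎

**Registers and verifiers.** From here on, indices $i$ are taken modulo 3. There are three registers $R_i$ and control bits $e_i$ (enable), $g_i$ (gate), and $w_i$ (write). Each bit of $R_i$ has the actions $0\leftrightarrow1$ if $w_i{=}1$.

A *verifier* $V_i$, with distinguished values *idle* and *done*, checks the condition

$$R_{i+1}=\mathbf 0\quad\vee\quad\big(R_{i+1}=F(R_i)\ \wedge\ V_{i-1}{=}done\big).\tag{1}$$

To put (1) in clause form, take the clauses of $R_{i+1}=F(R_i)$ and the unit clause $V_{i-1}{=}done$. For each such clause $\gamma$ and each $j\le n$, form $(R_{i+1,j}{=}0)\vee\gamma$. Every resulting clause receives its own gadget.

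The verifier has a track from *idle* to *done* whose guard list consists of $e_i{=}1$, then the tests of all these clauses, and finally $g_i{=}1$. Its cycle is closed by

$$V_i:\ done\to idle\ \text{ if }\ e_i{=}0.$$

**The controller.** A variable $K$ cycles through blocks $i=0,1,2$, each having nine positions:

| position | instruction | purpose |
|---|---|---|
| $(i,1)$ | $e_i:=0$ | reset $V_i$ |
| $(i,2)$ | await $V_i{=}idle$ | |
| $(i,3)$ | $e_i:=1$ | start $V_i$ |
| $(i,4)$ | $g_i:=0$ | deadline for $V_i$ |
| $(i,5)$ | await $a{=}0$ | allow an inspection |
| $(i,6)$ | $g_{i-1}:=1$ | let a late $V_{i-1}$ finish |
| $(i,7)$ | $w_i:=1$ | |
| $(i,8)$ | await $V_{i-1}{=}done$ | |
| $(i,9)$ | $w_{i-1}:=0$ | fix the next guess |

The instruction "await $\ell$" means that the step of $K$ out of this position has guard $\ell$. The instruction "$z:=d$" at position $q$ means that this step has guard $z{=}d$, and that there is an action $z:1-d\to d$ if $K{=}q$. Each control bit is set at exactly one position and cleared at exactly one.

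**The observer.** A variable $D$ has a track from *idle* to *done* with guard list

$$K{=}(0,5),\quad V_0{=}done,\quad R_{1,1}{=}\tau_1,\ \dots,\ R_{1,n}{=}\tau_n,$$

and an unguarded step back to *idle*. Two further bits have the actions

$$a:\ 0\to1\ \text{ if }\ D{=}idle,\qquad b:\ 0\to1\ \text{ if }\ D{=}done,\qquad a:\ 1\to0,\qquad b:\ 1\to0 .$$

**The initial state.** The controller is at $(0,1)$, all registers are $\mathbf 0$, and all gadgets are fresh. The variables $V_0,V_1$ are *done*, and $V_2,D$ are *idle*. The bits $e_0,e_1,e_2,g_0,g_1,w_2$ are 1, and $g_2,w_0,w_1,a,b$ are 0.

The construction takes polynomial time. A control bit changes only at its two instructions, and $K$ cannot leave an instruction before it has been carried out. Consequently, every run from $\mathcal I$ has the following properties. The initial values are chosen so that they also hold for periods already under way in $\mathcal I$.

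- **(P1)** Throughout block $i$, and until $K$ leaves $(i+1,5)$, we have $w_{i+1}=0$. Thus $R_{i+1}$ is constant in this period.
- **(P2)** From the time $K$ enters $(i,5)$ until it leaves $(i+1,5)$, we have $e_i=1$ and $g_i=0$. Thus the truth value of $V_i{=}done$ is constant in this period.
- **(P3)** From the time $K$ leaves $(i+1,8)$ until it next enters $(i,1)$, the verifier $V_i$ is *done*.

We begin by showing that the controller never gets stuck.

**Lemma 3** *In every reachable state with $a=0$, the controller can be advanced by one position without moving $D$, $a$, or $b$. At $(i,8)$, this can be done so that the gadgets of $V_{i-1}$ are left fresh and $R_{i-1},R_i$ are left with any desired contents.*

**Proof:** An assignment can be carried out at its position, and $(i,5)$ can be left since $a=0$. At $(i,2)$ we have $e_i=0$. By (P3), $V_i$ was *done* when the block began, so it is now *done* or *idle*. In the first case it can move to *idle*.

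At $(i,8)$, the bits $e_{i-1},g_{i-1},w_{i-1},w_i$ are all 1, and $V_{i-2}$ is *done* by (P3). Hence each atom in a clause of $V_{i-1}$ is true or can be made true by changing a register bit. Each flag of its gadgets can therefore be given either value, and each probe can be moved to any value. This allows $V_{i-1}$ to reach *done* from wherever it is. Afterwards, move the probes to 0, raise the flags, write the desired register contents, and advance $K$. ∎

Below, *advancing the controller* means performing just the actions described in this proof.

**Lemma 4** *The problem is invertible. Both $\{a{=}0,b{=}1\}$ and $\{a{=}1,b{=}1\}$ are solvable goals.*

**Proof:** Take any reachable state and clear $a$ if necessary. By advancing the controller we can make each guard of $D$ true in turn: the first at $(0,5)$, and the others at $(1,8)$. So $D$ can be moved to any value. Moving it to *done* and setting $b$ achieves the first goal. Moving it on to *idle* and setting $a$ achieves the second.

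To return to $\mathcal I$, clear $a$ and $b$, bring $D$ to *idle*, and advance the controller to $(0,1)$. Advance it through one more full cycle, writing $\mathbf 0$ into both registers at each $(i,8)$. All registers are now $\mathbf 0$, all gadgets are fresh, and the control bits have their initial values. The verifiers $V_0$ and $V_1$ were completed in blocks 1 and 2, and $V_2$ has been *idle* since $(2,2)$. This state is $\mathcal I$. ∎

Every verifier can thus finish, even after a wrong guess. However, one that misses its deadline is kept from *done* until the next verifier's deadline has also passed. By (1), lateness is then handed on until the computation restarts from $\mathbf 0$.

**Lemma 5** *Some run from $\mathcal I$ sets $b$ while $a=1$ if and only if the* ORBIT *instance is positive. In that case there is such a run that sets $a$ once, sets $b$ once, and clears neither.*

**Proof:** Call a pass through block $i$ *punctual* if $V_i$ is *done* when $K$ enters $(i,5)$. We show by induction over the passes that, in a punctual pass, $R_{i+1}$ lies in the orbit $\{F^t(\mathbf 0)\mid t\ge0\}$.

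In such a pass, $V_i$ is *idle* when $K$ leaves $(i,2)$. It therefore traverses its whole track while $K$ is at $(i,3)$ or $(i,4)$. By (P1) and (P2), all atoms in (1) are constant during this time. By Lemma 2, condition (1) holds.

If $R_{i+1}=\mathbf 0$, the claim follows. Otherwise $V_{i-1}$ is *done* and $R_{i+1}=F(R_i)$. This cannot happen in the first pass, since $V_2$ is initially not *done*. By (P2), the preceding pass was punctual, and by (P1), $R_i$ has not changed since. So $R_i$, and with it $R_{i+1}$, lies in the orbit.

Now suppose that $b$ is set while $a=1$. When $a$ was last set, $D$ was *idle*. Hence $D$ has traversed its whole track with $a=1$. After it observed $K{=}(0,5)$, the controller could not move. By (P1) and (P2), the remaining guards show that this pass is punctual and that $R_1=\tau$. The instance is positive.

Conversely, we construct a run in which pass number $t=0,1,\dots$ is punctual with $R_{t+1}=F^t(\mathbf 0)$. Condition (1) holds in pass 0 because $R_1=\mathbf 0$. Whenever (1) holds in block $i$ and the gadgets of $V_i$ are fresh, Lemma 2 lets $V_i$ reach *done* at $(i,4)$, before $g_i$ is cleared. We then advance the controller and, at $(i,8)$, write $F(R_{i+1})$ into $R_{i-1}=R_{i+2}$. This makes (1) true in the next pass. The gadgets of $V_i$ are refreshed at $(i+1,8)$, before their next use.

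If the instance is positive, then $F^t(\mathbf 0)=\tau$ for some multiple $t$ of 3, as $\tau$ is a fixed point. Stop this pass at $(0,5)$, set $a$, move $D$ to *done*, and set $b$. ∎

**Proof of Theorem 2:** For R_ORDER, let $A$ be $a{=}1$ and $B$ be $b{=}1$. By Lemma 5, a protecting witness exists exactly if the instance is positive. The ordering is never trivial, since $a$ can be set in $\mathcal I$.

For F_ORDER, let $A$ be $b{=}1$ and $B$ be $a{=}0$. A witness sets $b$ while $a=1$, and any run ending in such a step becomes a witness by clearing $a$. Lemma 5 applies again.

With $\mathcal G=\{A,B\}$, both problems are solvable and invertible by Lemma 4. In each case we have reduced the complement of ORBIT to the ordering problem. ∎

The forced orderings in this proof are trivial when they hold. This is unavoidable, because in a solvable, invertible problem $B$ can be reached from every reachable state. If we remove the action clearing $a$ from the R_ORDER instance, the problem stays solvable and the two orderings coincide. Lemma 5 then shows that non-trivial forced orderings are PSPACE-hard in solvable, but no longer invertible, problems with at most one achiever per atom.

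### 3.3 Symmetric Problems with Two Achievers per Atom

The deadlines above rely on the controller moving in one direction. With inverse actions, we need a simulation that is also correct when run backwards.

**Theorem 3** F_ORDER *and* R_ORDER *are PSPACE-hard on symmetric problems with elementary actions and at most two achievers per atom, even if trivial orderings are excluded. For* R_ORDER*, the problems can also be required to be solvable.*

The gadget for a clause $\ell_1\vee\dots\vee\ell_m$ now has variables $h_1\in\{0,1\}$ and $h_2,\dots,h_m\in\{0,*,1\}$, with the actions

$$h_j:\ 0\leftrightarrow1\ \text{ if }\ \ell_j\qquad(j\ge1),$$

$$h_j:\ 0\leftrightarrow *\ \text{ if }\ h_{j-1}{=}0,\qquad h_j:\ *\leftrightarrow1\ \text{ if }\ h_{j-1}{=}1\qquad(j\ge2).$$

Its test is the guard list $h_m{=}0,\ h_m{=}1$.

**Lemma 6** *During a period in which $\ell_1,\dots,\ell_j$ are false, $h_j$ does not take both values 0 and 1. If one of these atoms is true and $h_1,\dots,h_j\in\{0,1\}$, then actions on $h_1,\dots,h_j$ can toggle $h_j$ and leave all of them in $\{0,1\}$.*

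**Proof:** Both statements are clear for $j=1$. Let $j>1$. If $\ell_j$ is true, one action toggles $h_j$. If it is false, $h_j$ can move between 0 and 1 only through $*$, and it can do so exactly if $h_{j-1}$ can supply both values. Induction gives both statements. ∎

We use two registers $X,Y$ and a gadget for each clause of $Y=F(X)$ and of $X=F(Y)$. The values of a *controller* $K$ form a ring of three two-way tracks:

- from $\alpha$ to $\mu$, with the single guard $S{=}\rho$;
- from $\mu$ to $\beta$, with the guard $S{=}\rho$ followed by the tests for $Y=F(X)$;
- from $\beta$ to $\alpha$, with the tests for $X=F(Y)$.

The values of a *supervisor* $S$ form a path of two two-way tracks:

- from *start* to $\rho$, with the guard $K{=}\mu$ followed by the $2n$ atoms stating $X=Y=\mathbf 0$;
- from $\rho$ to *end*, with the $2n$ atoms stating $X=Y=\tau$ followed by $K{=}\mu$.

Each bit of $Y$ can be toggled if $K{=}\alpha$, and each bit of $X$ if $K{=}\beta$. In addition, each register bit can be toggled if $a{=}0$. We call these last actions *bypass actions*. The bits $a$ and $b$ have the actions

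$$a:\ 0\leftrightarrow1\ \text{ if }\ S{=}start,\qquad a:\ 0\leftrightarrow1\ \text{ if }\ b{=}1,\qquad b:\ 0\leftrightarrow1\ \text{ if }\ S{=}end.$$

Initially $S=start$, $K=\mu$, and all other variables are 0. The goals $A$ and $B$ are $a{=}1$ and $b{=}1$. The problem is symmetric, and every atom has at most two achievers.

**Lemma 7** *If a run without bypass actions leads from a reachable state with $S=start$ to one with $S=end$, the* ORBIT *instance is positive. If the instance is positive, there is a protecting witness without bypass actions.*

**Proof:** Let $t_0$ and $t_1$ be the first and last times of the run at which $S=\rho$. The controller can enter or leave $\mu$ only while $S=\rho$. Since $S$ passed the guard $K{=}\mu$, we have $K=\mu$ up to $t_0$. The registers are constant in this period, so the other guards give $X=Y=\mathbf 0$ at $t_0$. In the same way, $X=Y=\tau$ at $t_1$.

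Call a string $x$ *bad* if no iterate $F^t(x)$ equals $\tau$. As $\tau$ is a fixed point, $x$ is bad exactly if $F(x)$ is. Suppose that $\mathbf 0$ is bad. We claim that between $t_0$ and $t_1$, the register $X$ is bad whenever $K=\alpha$, and $Y$ is bad whenever $K=\beta$.

At the first such time both registers are $\mathbf 0$. Consider two consecutive times with $K\in\{\alpha,\beta\}$. If $K$ has the same value at both, the register in question has not changed. Otherwise, $K$ has traversed one of the two arcs between $\alpha$ and $\beta$ with constant registers. By Lemma 6, $Y=F(X)$ or $X=F(Y)$, so both are bad. This proves the claim. Registers change only at $\alpha$ and $\beta$, so at least one is bad at $t_1$, a contradiction.

For the second statement, set $a$, move $S$ to $\rho$, and move $K$ to $\alpha$. Go around the ring repeatedly, writing $F(X)$ into $Y$ at $\alpha$ and $F(Y)$ into $X$ at $\beta$. By Lemma 6, all tests can be passed. Eventually $K=\mu$ and $X=Y=\tau$. Move $S$ to *end* and set $b$. ∎

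**Proof of Theorem 3:** If $A$ is added while $B$ is false, then $S=start$. Adding $B$ requires $S=end$, and no bypass action applies while $A$ holds. By Lemma 7, $B\le_r A$ holds exactly if the instance is negative. The problem is solvable: move $S$ to *end* with the help of bypass actions, set $b$, and set $a$.

For F_ORDER, remove the bypass actions. The problem remains symmetric, and by Lemma 7 a witness exists exactly if the instance is positive. In both problems $a$ can be set in $\mathcal I$, so no ordering $B\le A$ is trivial. ∎

### 3.4 On Hard Orderings in Easy Planning Problems

A small change to the last construction separates the ordering problem from planning.

**Theorem 4** *There is a family of solvable, invertible problems, with elementary actions and at most two achievers per atom, with the following properties.*

1. *Any reachable state can be reached from any other by a run whose length is linear in the number of atoms.*
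2. *Given any reachable state and any goal set, one can find such a run to the goals, or establish that none exists, in polynomial time.*
3. R_ORDER *is PSPACE-complete on the family, and the orderings in question are not trivial.*

**Proof:** In the R_ORDER instance of Section 3.3, replace the actions that clear $a$ and $b$ by the unguarded actions $a:1\to0$ and $b:1\to0$. The proofs of Lemma 7 and of the hardness of R_ORDER are unaffected, which gives property 3.

Call an assignment *admissible* if $S\in\{start,end\}$ implies $K=\mu$. Reachable states are admissible, since $S$ enters these values only if $K=\mu$, and $K$ leaves $\mu$ only if $S=\rho$. We connect any admissible state to any admissible target.

While $a=0$, any register bit can be changed in one step. By induction on $j$, a gadget variable $h_j$ can then be given any value by changing only registers and $h_1,\dots,h_j$. Clauses have bounded length, so this takes constantly many steps. All variables except $a$ and $b$ can now be brought to any admissible values in $O(n)$ steps:

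1. Move $S$ to $\rho$. Admissibility supplies the guard $K{=}\mu$ if it is needed.
2. Move $K$ to its target value.
3. Move $S$ to its target value, using admissibility of the target.
4. Set the variables of each gadget in order of decreasing index, and then set the registers.

To include $a$ and $b$, first clear $a$, use this procedure to reach $S=end$, and make $b=1$. Use the procedure again to reach the target values. Finally, set $a$ if required, using the guard $b{=}1$, and clear $b$ if required.

The reachable states are thus exactly the admissible ones, and property 1 holds. A goal set is achievable exactly if it extends to an admissible assignment. This is checked by inspection, which gives property 2. ∎

Unless P = PSPACE, reasonable orderings are therefore strictly harder than planning on this family. The next lemma explains why Theorem 4 mentions neither forced orderings nor symmetric problems.

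**Lemma 8** *Suppose that any reachable state can be reached from any other in at most $d$ steps. If there is a witness, there is one of length at most $2d+1$. If the problem is symmetric and has a protecting witness, it has one of length at most $3d+1$.*

**Proof:** For the first statement, replace $\pi$ and $\pi'$ by shortest runs.

For the second, let $\pi\,o\,\pi'$ be protecting, let $r$ be the state before $o$, and let $s_0,\dots,s_m$ be the states after it. Every $s_j$ contains $A$, and by (S2), $r$ does not. Choose runs of length at most $d$ from $r$ to each $s_j$, taking the single action $o$ for $s_0$. Let $q_j$ be the state directly after the last action adding $A$ in the $j$-th run. Then $B\notin q_0$.

If $B\notin q_m$, going from $\mathcal I$ to $r$ and on to $s_m$ is a short protecting witness. Otherwise there is a $j$ with $B\notin q_j$ and $B\in q_{j+1}$. Go from $\mathcal I$ to $r$, through $q_j$ to $s_j$, then to $s_{j+1}$, and by inverse actions back to $q_{j+1}$. The atom $A$ holds from $q_j$ onwards. ∎

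For polynomially bounded $d$, the corresponding ordering problems lie in coNP. They are not PSPACE-hard unless NP = PSPACE.

## 4. The Exact Computation of Goal Orderings

### 4.1 Orderings for Small Actions

We first show that elementary actions cannot be restricted further in their preconditions or effects.

**Theorem 5** F_ORDER *and* R_ORDER *are in P if (a) every action has at most one precondition, or (b) no action both adds and deletes atoms.*

**Proof:** (a) Let $L$ be a set of literals. If $o$ makes no member of $L$ false, the *regression* of $L$ through $o$ is obtained by dropping the members that $o$ makes true and adding $pre(o)$. A last action that makes no member of $L$ true can be omitted from a run achieving $L$. Hence $L$ holds in some reachable state exactly if a sequence of regressions, each dropping a literal, leads to a set true in $\mathcal I$. Such regressions never enlarge the set. For $|L|\le3$, this is a search in a graph of polynomial size.

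Let $\mathcal O'$ be $\mathcal O$ for F_ORDER, and the set of actions not deleting $A$ for R_ORDER. Let $Q$ be the least set containing $B$ and the precondition of every action in $\mathcal O'$ that adds a member of $Q$. Then $B$ can be reached from $s$ using $\mathcal O'$ exactly if $s$ meets $Q$ or a precondition-free action in $\mathcal O'$ adds a member of $Q$. For sufficiency, follow the chain of actions leading to $B$. For necessity, consider the first action that adds a member of $Q$.

It remains to try each achiever $o$ of $A$ and each $q\in Q$. We regress $\{\neg B,q\}$ through $o$, or just $\{\neg B\}$ in the precondition-free case. The result, if defined, has at most three literals and is tested as above.

(b) In a witness $\pi\,o\,\pi'$, omit all deleting actions except the last one in $\pi$ that deletes $B$, if there is one. The result is a protecting witness, so the two orderings coincide. Let $\mathcal I^+$ be the closure of $\mathcal I$ under the adding actions. As preconditions are positive, the retained deletion may be assumed to take place in $\mathcal I^+$.

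We therefore consider the following states $r$: the state $\mathcal I$, if $B\notin\mathcal I$, and each result of an action deleting $B$ in $\mathcal I^+$. A witness exists exactly if some $r$ passes two tests. First, its closure under the adding actions that do not add $B$ must enable such an action that adds $A$. Second, its closure under all adding actions must contain $B$. Both tests take polynomial time. ∎

### 4.2 Orderings for Symmetric Problems with One Achiever per Atom

**Theorem 6** *On symmetric problems with at most one achiever per atom,* F_ORDER*,* R_ORDER*, and plan existence are in P.*

We first bring such problems into a simpler form.

**Definition 4 (Switch System)** *A switch system consists of bits, all initially 0. Each bit $x$ has a condition $C_x$, which is either* false *or a consistent set of literals over the other bits. The bit can be flipped, in either direction, exactly when $C_x$ holds.*

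The Chinese rings puzzle is an example: $x_j$ can be flipped if $x_{j-1}=1$ and all earlier bits are 0. Shortest plans can thus be exponentially long, and our method must avoid constructing them.

**Lemma 9** *A symmetric problem with at most one achiever per atom can be translated in polynomial time into a switch system with the same reachable states and state-changing transitions. Each atom corresponds to a literal.*

**Proof:** An action that adds something and deletes nothing is never applicable in a reachable state, since it would remain applicable afterwards, contrary to (S2). An action that deletes something and adds nothing is never applicable either, since its inverse is of the former kind. Discard these actions and those without effects.

Each remaining $o$ has a unique inverse, namely the achiever of the atoms in $del(o)$. The actions thus form pairs $\{o,\bar o\}$. Applying (S1) and (S3) in both directions gives

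$$pre(o)\setminus del(o)=pre(\bar o)\setminus del(\bar o).\tag{2}$$

A pair changes only the atoms in $add(o)\cup add(\bar o)$. These sets are disjoint for different pairs, because achievers are unique. If $\mathcal I$ intersects this set in neither exactly $del(o)$ nor exactly $del(\bar o)$, then by (S1) and (S2) neither action can be the first of the two to apply. We discard such pairs.

Each remaining pair alternates between two configurations of its atoms. Represent it by a bit whose value 0 is the initial configuration. Represent every other atom by a bit with condition *false*. Each atom is now a literal. The condition of a pair's bit is the translation of (2), or *false* if this is inconsistent. ∎

For a set $W$ of bits, a *$W$-state* is a state that is 0 outside $W$. Call $W$ *accessible* if it has an enumeration $x_1,\dots,x_m$ such that each $C_{x_j}$ holds in a state reachable by flipping only $x_1,\dots,x_{j-1}$. In particular, $C_{x_j}$ then requires the value 1 only of earlier bits.

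**Definition 5 (Waiting Graph)** *For an accessible set $W$ and a $W$-state $s$, the graph $\Gamma_W(s)$ has vertex set $W$. It has an edge $x\to y$ if $C_x$ contains a literal on $y$ that is false in $s$.*

**Lemma 10** *Let $U\subseteq W$ be closed under successors in $\Gamma_W(s)$. Let $\pi$ be a run from a state that agrees with $s$ on $U$. Then the flips of $\pi$ that concern $U$ form a run from $s$, and produce the same values on $U$.*

**Proof:** Let $x\in U$. The literals of $C_x$ on $W\setminus U$ hold in $s$ by closure. Those outside $W$ hold because they require 0. None of these bits is flipped. The literals on $U$ have, step by step, the same values as in $\pi$. ∎

Our method rests on the following description of the reachable states.

**Lemma 11** *Let $W$ be accessible. A $W$-state $s$ is reachable by flipping only bits of $W$ if and only if $\Gamma_W(s)$ is acyclic.*

**Proof:** In the initial state, all edges lead to earlier bits of the enumeration. Flipping $y$ changes only edges into $y$, and $y$ has no outgoing edge before or after the flip. Hence flips preserve acyclicity, which proves necessity.

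For sufficiency we use induction on $|W|$, the empty set being trivial. Let $z$ be the last bit of the enumeration, let $W'=W\setminus\{z\}$, and let $s'$ be $s$ with $z$ set to 0. The graph $\Gamma_{W'}(s')$ is a subgraph of $\Gamma_W(s)$, so $s'$ is reachable using $W'$. If $s=s'$, we are finished.

Otherwise, by reversibility and accessibility, there is a run $\pi$ over $W'$ from $s'$, through the initial state, to a state satisfying $C_z$. Let $U$ be the set of vertices reachable from $z$ by a nonempty path in $\Gamma_W(s)$. By acyclicity $z\notin U$, so $s$ and $s'$ agree on $U$. By Lemma 10, we can execute the $U$-flips of $\pi$ from $s$.

Afterwards $C_z$ holds. Its literals on $U$ hold by the choice of $\pi$. Its other literals already held in $s$, since $U$ contains all successors of $z$. Flipping $z$ now gives a $W'$-state. Its graph is acyclic, since flips preserve acyclicity, so it is reachable by induction. Reversing our steps leads from it to $s$. ∎

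We next search among these states without enumerating them.

**Lemma 12** *Given an accessible set $W$ and a set $L$ of literals, one can decide in polynomial time whether some $W$-state $s$ satisfies $L$ and has an acyclic graph $\Gamma_W(s)$. The same holds if a prescribed edge $u\to v$ between distinct bits of $W$ is added to the graph.*

**Proof:** Reject if $L$ is inconsistent or requires a 1 outside $W$. Otherwise start with $T=W$. A bit $y\in T$ is *removable* if some value of $y$ contradicts neither $L$ nor any $C_x$ with $x\in T$. If an edge is prescribed, $v$ is removable only once $u\notin T$. Repeatedly give a removable bit such a value and delete it from $T$. Accept if $T$ becomes empty.

If the procedure accepts, the resulting state satisfies $L$, and every edge leads from an earlier removed bit to a later one. Conversely, suppose a suitable state $s$ exists. For every nonempty $T$, the subgraph induced on $T$ has a vertex without incoming edges. This vertex is removable, with its value in $s$. Removability does not depend on the values chosen earlier, so the procedure never gets stuck. ∎

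**Proof of Theorem 6:** Apply Lemma 9. Starting with $W=\emptyset$, add a bit $x$ to $W$ whenever $C_x$ is not *false* and the test of Lemma 12 succeeds for $L=C_x$. By Lemma 11, $W$ stays accessible. When no bit can be added, no run from the initial state flips a bit outside $W$, since the first such bit would have passed the test.

The reachable states are therefore exactly the $W$-states with acyclic graphs. Taking $L=\mathcal G$ decides plan existence.

Let $A$ and $B$ be literals on the bits $x_A$ and $x_B$. If one of these bits is outside $W$, there is no witness and both orderings hold. Otherwise put

$$L=C_{x_A}\cup\{A,\neg B\}.$$

The states in which $A$ has just been added and $B$ is false are exactly the reachable states satisfying $L$. Indeed, $C_{x_A}$ still holds after a flip of $x_A$, and in a state satisfying $L$ we can flip $x_A$ twice. Both values of $x_B$ are reachable and all runs can be reversed. Hence $B\le_f A$ holds exactly if the test for $L$ fails.

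If $x_A=x_B$, then $B$ cannot change while $A$ is preserved, and $B\le_r A$ holds. Let $x_A\ne x_B$, and let $s$ be a reachable state satisfying $L$. We claim that $x_B$ can be flipped in a run from $s$ that leaves $x_A$ alone if and only if $\Gamma_W(s)$ has no path from $x_B$ to $x_A$.

An edge $x\to y$ forces a flip of $y$ before the first flip of $x$, so such a path rules the run out. If there is no such path, let $U$ consist of $x_B$ and all vertices reachable from it. Applying Lemma 10 to any run from $s$ that flips $x_B$ gives one that does not flip $x_A$. This proves the claim.

An acyclic graph has no path from $x_B$ to $x_A$ exactly if it stays acyclic when the edge $x_A\to x_B$ is added. Thus $B\le_r A$ holds exactly if the test for $L$ with this prescribed edge fails. ∎

As an example, take three bits with $C_x=\{y{=}0\}$, $C_y=\{z{=}0\}$, and $C_z=\{x{=}0\}$. All three enter $W$. Only the all-one state has a cyclic graph, so the other seven states are reachable. Let the goals be $x{=}1$ and $z{=}1$. Every state with $x=1$ has the edge $z\to x$, so $(z{=}1)\le_r(x{=}1)$. The opposite ordering is refuted by the state $x=y=0,\ z=1$, whose only edge is $y\to z$.

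## 5. Summary and Comparison to Related Work

We have classified forced and reasonable orderings by preconditions, achievers, and invertibility. Invertibility alone changes no entry of the classification. Inverse actions give tractability in one further case, that of a single achiever.

The closest results are those of Koehler and Hoffmann (2000) and of Hoffmann, Porteous, and Sebastia (2004). The latter extend reasonable orderings to landmarks and prove PSPACE-completeness in unrestricted STRIPS, reusing the earlier reduction. For top-level goals, their definition differs in considering only runs in which $B$ has never been true before $A$ is added. The protecting witnesses that we construct have this property. Our hardness results for R_ORDER therefore hold under their definition as well.

Counting preconditions and effects goes back to Bylander (1994). He proves that plan existence is PSPACE-complete with two positive preconditions and two effects, without restrictions on achievers or invertibility. Theorem 5 adapts his regression method for one precondition and boundedly many goals, and his argument for positive preconditions with a single effect.

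Having one achiever per value is known in SAS$^+$ planning as post-uniqueness (Bäckström & Klein, 1991). Bäckström and Nebel (1995) show that bounded planning is NP-hard under this restriction, and Bäckström et al. (2012) show that it is fixed-parameter tractable in the plan length. These results concern neither orderings nor invertible problems.

Planning in symmetric state spaces is studied by Jonsson, Haslum, and Bäckström (2000). That reversible local moves can be PSPACE-hard is well known, for example from Hearn and Demaine (2005). The fact that a deterministic computation may safely be run in both directions, used in Lemma 7, is due to Lewis and Papadimitriou (1982). What Theorems 3 and 6 add is the exact threshold in the number of achievers. Forcing a variable to move by asking for its values in succession is also a familiar device, see Giménez and Jonsson (2009). The procedure of Lemma 12 is a form of the pure literal rule of Davis and Putnam (1960).

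Finally, Jonsson, Jonsson, and Lööw (2013) exhibit a class in which plan existence is easy and bounded plan existence is hard. Theorem 4 gives a separation of a similar kind for goal orderings, in a family where all shortest plans have linear length.

## 6. Outlook

Two questions suggest themselves. First, our controllers, verifiers, and supervisors have many values. It would be useful to know how the classification changes when the sizes of the variable domains are bounded by a small constant.

Secondly, symmetric problems with one achiever per atom are tractable, while two achievers suffice for hardness. Problems in which only a few atoms have a second achiever lie between these cases. We do not know whether waiting graphs extend to an algorithm that is exponential only in the number of such atoms.
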